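# Upper Hausdorff continuity of minimal points for cones with empty interior: sharp bounds on the nonconvexity of perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk proved that the containment property makes the minimal points of a set upper Hausdorff continuous under upper Hausdorff continuous, uniformly cone-lower continuous perturbations, provided the ordering cone has nonempty interior. We replace the last assumption by a weak closedness condition and an entropy condition on the nonconvexity of the perturbed sets. Both are automatic for cones with nonempty interior. For based cones in Banach spaces we find the exact relation between the size of a perturbation and the number of its closed bounded convex pieces that guarantees stability. For the positive cone of an infinite-dimensional space $L^p$, $1\le p<\infty$, we show that the entropy condition is sharp. In the same spaces we consider problems that are convex in one variable and uniformly Lipschitz in another, which ranges over a compact metric space $T$. Under the same continuity and closedness assumptions, containment implies stability for all such problems if and only if $\mathcal H^p(T)=0$.

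## Preface

This paper concerns minimal points of perturbed sets when the ordering cone may have empty interior. Let $Y$ be a real normed space ordered by a closed convex pointed cone $K\ne\{0\}$. For $A\subset Y$ put
$$\operatorname{Min}A=\{y\in A\mid A\cap(y-K)=\{y\}\}.$$
Given a topological space $U$ and a multifunction $\Gamma:U\rightrightarrows Y$ with nonempty values, we consider $M(u)=\operatorname{Min}\Gamma(u)$. If $\Gamma(u)$ is the image of the feasible set of a parametric vector optimization problem, then $M$ is its performance multifunction.

Our starting point is Theorem 2.2.1 of Bednarczuk [4], valid in Hausdorff topological vector spaces. It states that $M$ is upper Hausdorff continuous at $u_0$ if $\operatorname{int}K\neq\emptyset$ and

- **(H1)** $\Gamma$ is upper Hausdorff continuous at $u_0$,
- **(H2)** $\Gamma$ is $K$-lower continuous at $u_0$, uniformly on $M(u_0)$,
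- **(H3)** $\Gamma(u_0)$ has the containment property (CP).

The interior assumption excludes the positive cones of $\ell^p$ and $L^p(0,1)$ for $p<\infty$. Three further theorems of [4] address such cones. As we explain in Section 1, two of them apply to a cone with empty interior only in a trivial case, and the third needs an additional hypothesis.

Hölder estimates based on containment were obtained in [5, 6]; see also the monograph [7]. For other stability results, under various continuity and convergence assumptions, see [3, 11, 15]. Convex problems in finite dimensions are treated in [12], and weakly minimal points for cones with interior in [10]. We know of no earlier result that determines how much nonconvexity a cone with empty interior can tolerate.

We measure the cone by constants $\kappa(N)$. We measure a set $B$ by the number $N(B,\eta)$ of convex sets needed to approximate $B+K$ within $\eta$. The main result, Theorem 3.1, derives upper Hausdorff continuity of $M$ from (H1)–(H3), a weak closedness condition on $\Gamma(u)+K$, and
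$$\int_0^{\varepsilon(u)}\kappa\big(N(\Gamma(u),\eta)\big)\,d\eta\longrightarrow0,$$
where $\varepsilon(u)$ is the error in (H2). It contains Theorem 2.2.1 of [4] in its full generality.

Three characterizations show that this restriction cannot be avoided. Each concerns a class of perturbations, not an individual $\Gamma$.

1. For a based cone in a Banach space, (CP) implies stability under all $\varepsilon_n$-perturbations with at most $N_n$ closed bounded convex pieces exactly when $\kappa(N_n)\varepsilon_n\to0$. Two pieces are always allowed exactly when $K-K=Y$.
2. In an infinite-dimensional $L^p$, $p<\infty$, a bound $N(\cdot,\eta)\le\Psi(\eta)$ can serve as the entropy condition exactly when $\int_0^1\Psi^{1/p}<\infty$.
3. In the same spaces, a Lipschitz nonconvex variable ranging over a compact metric space $T$ is always allowed exactly when $\mathcal H^p(T)=0$.

Several tools are borrowed. The numbers $\kappa(N)$ are the additivity constants of the dual cone from the theory of ordered Banach spaces [1, 2]. The case of one convex piece is a cancellation argument of Rådström's type [14]; see [9] for conic versions. The summation over dyadic scales adapts chaining from the theory of stochastic processes [8, 13, 16], where $\int N^{1/p}$ is Pisier's entropy integral. The tree in Section 5 is modelled on examples from that theory.

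Section 1 recalls the containment property, and Section 2 introduces the constants of the cone. The main theorem is proved in Section 3. Sections 4, 5 and 6 contain the three characterizations.

## 1. Containment property

Let $\mathbb B$ be the closed unit ball of $Y$ and $K^*$ the dual cone. Write
$$e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B),\qquad h(A,B)=\max\{e(A,B),e(B,A)\}.$$
Conditions (H1) and (H2) say, respectively, that
$$\alpha(u)=e(\Gamma(u),\Gamma(u_0))\to0,\qquad \varepsilon(u)=e(M(u_0),\Gamma(u)+K)\to0\qquad(u\to u_0).$$
We use the notation $[0,1]C=\{\lambda c\mid 0\le\lambda\le1,\ c\in C\}$. This set is closed, bounded and convex whenever $C$ is, and $h([0,1]C,[0,1]C')\le h(C,C')$.

**Definition 1.1** ([4]). For a $0$-neighbourhood $W$ put $A(W)=A\setminus(\operatorname{Min}A+W)$. The set $A$ has the **containment property** (CP) if for each $W$ there is a $0$-neighbourhood $O$ with $A(W)+O\subset\operatorname{Min}A+K$.

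Let $\delta(s)$ be the supremum of those $r\ge0$ for which $a+r\mathbb B\subset\operatorname{Min}A+K$ whenever $a\in A$ and $\operatorname{dist}(a,\operatorname{Min}A)\ge s$. This is a rate of containment in the spirit of [5]. Property (CP) means that $\delta(s)>0$ for all $s>0$.

The next two examples show that (CP) does not require $K$ to have interior points.

**Example 1.1.** Let $K$ be **based**, that is, let some $f\in Y^*$ be strictly positive on $K\setminus\{0\}$. Fix $k\in K$ with $f(k)=1$ and put
$$H=\mathbb B\cap\ker f,\qquad A_0=\operatorname{conv}(H\cup\{k\}).$$
The points of $H$ are minimal in $A_0$, because they minimize $f$. A point $a=\lambda k+(1-\lambda)z$ with $z\in H$ and $\lambda>0$ is dominated by $(1-\lambda)z\in H$. Hence $\operatorname{Min}A_0=H$ and $\operatorname{dist}(a,H)\le\lambda\|k\|$.

The identity $k+w=(w-f(w)k)+(1+f(w))k$ gives $k+\rho\mathbb B\subset H+K$ for some $\rho>0$. By convexity, $a+\lambda\rho\mathbb B\subset H+K$. So $A_0$ has (CP), and $k\notin\operatorname{cl}\operatorname{Min}A_0$.

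The same argument proves (CP) for $A_0+\Sigma$, where $\Sigma$ is any nonempty subset of $\ker f$. These sets are in general nonconvex.

**Example 1.2.** Let $Y=L^p(\mu)$, $1\le p<\infty$, with the positive cone. For $a\in\mathbb B$ put $t=1-\|a^-\|$. Then $a\ge-a^-\ge z$ for a unit vector $z\le0$ with $\|z+a^-\|=t$. Since the norm is strictly monotone,
$$\operatorname{Min}\mathbb B=\{z\le0\mid\|z\|=1\},\qquad \operatorname{Min}\mathbb B+K=\{x\mid\|x^-\|\le1\}.$$
Therefore $a+t\mathbb B\subset\operatorname{Min}\mathbb B+K$, while
$$\operatorname{dist}(a,\operatorname{Min}\mathbb B)\le\|a^+\|+t\le(pt)^{1/p}+t.$$
Thus $\mathbb B$ has (CP).

**Remark 1.1.** Theorems 2.4.1 and 2.4.2 of [4] use dual forms of (CP). For each $y\in A(W)$ they require a point $z\in\operatorname{Min}A$ with $\theta(y-z)>c>0$ for all $\theta$ in an equicontinuous set generating $K^*$. By equicontinuity and the bipolar theorem, $y-z\in\operatorname{int}K$. So if $\operatorname{int}K=\emptyset$, these hypotheses force $A\subset\operatorname{cl}\operatorname{Min}A$. In that case the conclusion follows from (H1) alone.

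Theorem 2.5.1 of [4] assumes (CP) for all Henig dilations of $K$. Its proof uses a uniform approximation property that is not among the hypotheses, and the statement fails without an additional assumption. Indeed, take $K=\mathbb R_+\times\{0\}$ and $\Gamma(u)=\{(0,0),(1,u)\}$. All the hypotheses hold at $u_0=0$, but $M(0)=\{(0,0)\}$ and $M(u)=\Gamma(u)$ for $u\ne0$.

We shall repeatedly use the implication
$$y\in\operatorname{Min}B\ \Longrightarrow\ y\notin\operatorname{int}(B+K).\tag{1}$$
Indeed, otherwise $y-k\in B+K$ for some $k\in K\setminus\{0\}$, which contradicts minimality because $K$ is pointed.

## 2. Additivity constants and regular sets

**Definition 2.1.** For $\tau=(\tau_1,\dots,\tau_N)$ with positive entries, put
$$\sigma(\tau)=\sup\Big\{\sum_i\tau_i\|g_i\|\ \Big|\ g_i\in K^*,\ \Big\|\sum_i g_i\Big\|\le1\Big\}.$$
Let $\kappa(N)=\sigma(1,\dots,1)$, with $N$ entries, and let $\kappa(\infty)=\inf\{\|k\|\mid k+\mathbb B\subset K\}$. The value $+\infty$ is allowed.

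If $k+\mathbb B\subset K$, then $\|g\|\le g(k)$ for all $g\in K^*$. Hence
$$1=\kappa(1)\le\kappa(2)\le\dots\le\kappa(\infty),$$
and $\kappa(\infty)<\infty$ exactly when $\operatorname{int}K\neq\emptyset$.

Andô's theorem [1] states that a closed cone in a Banach space satisfies $K-K=Y$ if and only if there is $C$ with $\|g\|\le C\|g+g'\|$ for all $g,g'\in K^*$. Thus, in a Banach space and for each finite $N\ge2$,
$$\kappa(N)<\infty\iff K-K=Y.\tag{2}$$

**Example 2.1.** Let $Y=L^p(\mu)$, $1\le p<\infty$, be infinite-dimensional and ordered by its positive cone. Let $q$ be the conjugate exponent. For positive functionals, the $\ell^q$-norm of $(\|g_i\|)_i$ is at most $\|\sum g_i\|$. Hölder's inequality gives
$$\sigma(\tau)\le\Big(\sum_i\tau_i^p\Big)^{1/p}.\tag{3}$$
For any $m$ there are disjoint sets $E_1,\dots,E_m$ of finite positive measure. Put
$$\varphi_i=\mu(E_i)^{-1/p}1_{E_i},\qquad \varphi_i^*(x)=\mu(E_i)^{1/p-1}\int_{E_i}x\,d\mu .$$
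These systems are positive, normalized and biorthogonal, and $\sum_i|\varphi_i^*(x)|^p\le\|x\|^p$. In particular $\|\sum_i\varphi_i^*\|\le m^{1-1/p}$. Together with (3), this gives $\kappa(m)=m^{1/p}$.

The following lemma moves a point away from several convex sets at once.

**Lemma 2.1.** *Let $C_1,\dots,C_N$ be nonempty convex sets with $C_i+K\subset C_i$, and let $z\notin\operatorname{int}\operatorname{cl}C_i$ for each $i$. If $\tau_i>0$ and $\rho>\sigma(\tau)$, then some $x\in z+\rho\mathbb B$ satisfies $\operatorname{dist}(x,C_i)\ge\tau_i$ for all $i$.*

**Proof.** Choose $\theta>0$ with $(1+\theta)\sigma(\tau)<\rho$. There are points outside $\operatorname{cl}C_i$ within $\theta\tau_i$ of $z$. Separation gives functionals $g_i$ of norm one with
$$g_i(c)\ge g_i(z)-\theta\tau_i\qquad(c\in C_i).$$
Since $C_i+K\subset C_i$, we have $g_i\in K^*$.

We claim that some $v\in\rho\mathbb B$ satisfies $g_i(v)\ge(1+\theta)\tau_i$ for all $i$. Otherwise the convex set $\{(g_i(v))_i\mid v\in\rho\mathbb B\}$ is disjoint from $(1+\theta)\tau+\mathbb R^N_+$. Separation in $\mathbb R^N$ gives a nonzero $\lambda\ge0$ with
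$$\rho\Big\|\sum\lambda_ig_i\Big\|\le(1+\theta)\sum\lambda_i\tau_i\le(1+\theta)\sigma(\tau)\Big\|\sum\lambda_ig_i\Big\|.$$
The middle term is positive, so this contradicts the choice of $\theta$.

For $x=z-v$ we obtain $g_i(c-x)\ge\tau_i$ for all $c\in C_i$. □

**Definition 2.2.** A set $B$ is **$K$-regular** if $\operatorname{int}\operatorname{cl}(B+K)\subset B+K$.

For such a set, $\operatorname{int}\operatorname{cl}(B+K)=\operatorname{int}(B+K)$.

**Proposition 2.1.** *A nonempty set $B$ is $K$-regular in each of the following cases:*

*(a) $B+K$ is closed;*

*(b) $\operatorname{int}K\ne\emptyset$;*

*(c) $B$ is a continuous linear image of a closed bounded convex subset of a Banach space;*

*(d) $Y$ is a Banach space, $B$ is a union of $N$ closed bounded convex sets, and $\kappa(N)<\infty$.*

**Proof.** Case (a) is clear. For (b) and (c), let $z+2r\mathbb B\subset\operatorname{cl}(B+K)$ with $r>0$.

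(b) Let $k+\mathbb B\subset K$. For small $t>0$ there is $w\in B+K$ with $\|z-tk-w\|\le t$. Then $z-w\in t(k+\mathbb B)\subset K$, so $z\in B+K$.

(c) Put $x_0=0$. Given $x_{j-1}\in2r\mathbb B$, choose $b_j\in B$ and $k_j\in K$ so that
$$x_j=2(z+x_{j-1}-b_j-k_j)\in2r\mathbb B.$$
Summation gives $z=\sum_{j\ge1}2^{-j}(b_j+k_j)$. By lifting the $b_j$ to the Banach space, we see that $\sum2^{-j}b_j$ converges to some $b\in B$. Hence $z-b=\sum2^{-j}k_j\in K$.

(d) Write $B=\bigcup B_i$ and let $z\notin B+K$. By (c), $z\notin\operatorname{int}\operatorname{cl}(B_i+K)$ for each $i$. For every $t>0$, Lemma 2.1 gives a point within $2t\kappa(N)$ of $z$ whose distance from $B+K$ is at least $t$. Thus $z\notin\operatorname{int}\operatorname{cl}(B+K)$. □

## 3. Upper Hausdorff continuity of minimal points via convex entropy

**Definition 3.1.** For a nonempty set $B$ and $\eta>0$, the **convex covering number** $N(B,\eta)$ is the least $N$ for which there are nonempty convex sets $C_1,\dots,C_N$ with
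$$h\Big(B+K,\ \bigcup_i(C_i+K)\Big)\le\eta .$$
If there is no such $N$, put $N(B,\eta)=\infty$. For $\varepsilon\ge0$ let
$$J(B,\varepsilon)=\int_0^\varepsilon\kappa(N(B,\eta))\,d\eta .$$

The pieces $C_i$ need not be small or bounded. The integrand is nonincreasing, and $J(B,0)=0$.

**Lemma 3.1.** *Let $P=B+K$. Suppose that $\operatorname{dist}(x,P)\le\varepsilon$ for all $x\in z+r\mathbb B$, where $r>8J(B,\varepsilon)$. Then $z\in\operatorname{int}\operatorname{cl}P$.*

**Proof.** The case $\varepsilon=0$ is clear. Otherwise put
$$\eta_j=2^{-j}\varepsilon,\qquad \kappa_j=\kappa(N(B,\eta_j)),\qquad J=J(B,\varepsilon).$$
The integral over $[\eta_{j+1},\eta_j]$ is at least $\eta_j\kappa_j/2$. Therefore
$$\sum_{j\ge1}4\eta_j\kappa_j\le8J.\tag{4}$$

We claim that if $j\ge1$ and $\operatorname{dist}(x,P)>\eta_j$, then there is $x'$ with
$$\|x'-x\|\le4\eta_j\kappa_j,\qquad\operatorname{dist}(x',P)>\eta_{j-1}.\tag{5}$$

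Suppose first that $N(B,\eta_j)$ is finite, and let $Q=\bigcup(C_i+K)$ be a corresponding approximation of $P$. Then $\operatorname{dist}(x,Q)>0$. Apply Lemma 2.1 with $\tau_i=\frac72\eta_j$ and $\rho=4\eta_j\kappa_j$. The resulting point $x'$ satisfies
$$\operatorname{dist}(x',P)\ge\tfrac72\eta_j-\eta_j>\eta_{j-1}.$$

If $N(B,\eta_j)=\infty$, then $\kappa(\infty)=\kappa_j<\infty$. Choose $k$ with $k+\mathbb B\subset K$ and $\|k\|\le\frac43\kappa_j$, and put $x'=x-3\eta_jk$. The ball $x'+3\eta_j\mathbb B$ lies in $x-K$, which does not meet $P$. This proves (5).

Now let $\|x-z\|\le r-8J$ and suppose that $x\notin\operatorname{cl}P$. Then $\operatorname{dist}(x,P)>\eta_j$ for some $j\ge1$. Apply (5) successively at the indices $j,j-1,\dots,1$. By (4), we reach a point of $z+r\mathbb B$ whose distance from $P$ exceeds $\eta_0=\varepsilon$. This is a contradiction, so $z+(r-8J)\mathbb B\subset\operatorname{cl}P$. □

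To cover topological vector spaces, we allow a second vector topology $\mathcal T$ on $Y$, at least as fine as the norm topology. Balls, distances, regularity and $J$ always refer to the norm. When $\mathcal T$ is the norm topology, conditions (i)–(iii) below are exactly (H1)–(H3).

**Theorem 3.1.** *Put $A=\Gamma(u_0)$ and $J(u)=J(\Gamma(u),\varepsilon(u))$. Suppose that*

*(i) $\Gamma$ is upper Hausdorff continuous at $u_0$ with respect to $\mathcal T$,*

*(ii) $\varepsilon(u)\to0$ as $u\to u_0$,*

*(iii) for each $\mathcal T$-neighbourhood $W$ of $0$ there is $r>0$ with $A(W)+r\mathbb B\subset\operatorname{Min}A+K$,*

*(iv) $\Gamma(u)$ is $K$-regular for $u\ne u_0$, and $J(u)\to0$ as $u\to u_0$.*

*Then $M$ is upper Hausdorff continuous at $u_0$ with respect to $\mathcal T$. Moreover, if $\delta$ is the rate of containment of $A$, then for $s>0$,*
$$\alpha(u)+8J(u)<\delta(s)\ \Longrightarrow\ e(M(u),M(u_0))\le s+\alpha(u).\tag{6}$$

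**Proof.** Let $u\neq u_0$. Every point of $\operatorname{Min}A+K$ has distance at most $\varepsilon(u)$ from $\Gamma(u)+K$. By Lemma 3.1, regularity and (1),
$$y\in M(u),\quad r>8J(u)\ \Longrightarrow\ y+r\mathbb B\not\subset\operatorname{Min}A+K.\tag{7}$$
Hence, by (iv):

> $(*)$ For every $r>0$ and all $u\ne u_0$ close to $u_0$, no $y\in M(u)$ satisfies $y+r\mathbb B\subset\operatorname{Min}A+K$.

Continuity follows from $(*)$, (i) and (iii) alone. Given a $\mathcal T$-neighbourhood $W$ of $0$, choose one, $W_1$, with $W_1+W_1\subset W$. Let $r$ correspond to $W_1$ in (iii). For $u\neq u_0$ close to $u_0$, each $y\in M(u)$ has the form $y=a+w$ with $a\in A$ and $w\in W_1\cap\frac r2\mathbb B$. If $a\in A(W_1)$, then $y+\frac r2\mathbb B\subset\operatorname{Min}A+K$, contrary to $(*)$. So $a\in\operatorname{Min}A+W_1$, and $y\in M(u_0)+W$.

To prove (6), let $u\neq u_0$ and $y\in M(u)$. Take any $\alpha'>\alpha(u)$ with $\alpha'+8J(u)<\delta(s)$, and choose $a\in A$ with $\|y-a\|\le\alpha'$. By (7) and the definition of $\delta$, we must have $\operatorname{dist}(a,\operatorname{Min}A)<s$. Now let $\alpha'\downarrow\alpha(u)$. □

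**Corollary 3.1** ([4, Theorem 2.2.1]). *Let $(Y,\mathcal T)$ be a Hausdorff topological vector space, and let $K$ be a closed convex pointed cone with $\operatorname{int}K\ne\emptyset$. Then (H1)–(H3) imply that $M$ is upper Hausdorff continuous at $u_0$.*

**Proof.** Fix $k\in\operatorname{int}K$ and put $\|y\|=\inf\{t>0\mid -tk\le y\le tk\}$. This is a $\mathcal T$-continuous norm. Its unit ball is the order interval $[-k,k]$, and $K$ is closed for it. Thus (H1) and (H2) give (i) and (ii).

Given $O$ from (CP), choose $r>0$ with $-rk\in O$. Since $r\mathbb B\subset-rk+K$, condition (iii) follows.

Finally, $k+\mathbb B\subset K$. So every set is $K$-regular, $\kappa(\infty)\le1$, and $J(u)\le\varepsilon(u)$. This is (iv). □

Estimate (6) also gives rates. In $L^p$, suppose that $N(\Gamma(u),\eta)\le C\eta^{-d}$ for $0<\eta\le1$, with $0\le d<p$, and that $\delta(s)\ge cs$ for some $c>0$. Then, under the assumptions of the theorem,
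$$e(M(u),M(u_0))=O\big(\alpha(u)+\varepsilon(u)^{1-d/p}\big).$$

## 4. Finite unions of convex sets

For finite unions, the bound supplied by Theorem 3.1 is exact for every based cone in a Banach space.

**Theorem 4.1.** *Let $Y$ be a Banach space and let $K$ be based. Let $N_n$ be positive integers and let $0<\varepsilon_n\to0$. The following conditions are equivalent:*

*(i) $\kappa(N_n)\varepsilon_n\to0$;*

*(ii) $e(\operatorname{Min}B_n,\operatorname{Min}A)\to0$ whenever $A$ has (CP), $B_n$ is a union of at most $N_n$ closed bounded convex sets, and $h(B_n,A)\le\varepsilon_n$.*

**Proof.** (i)→(ii). For large $n$, the set $B_n$ is $K$-regular by Proposition 2.1(d). Also $J(B_n,\varepsilon_n)\le\kappa(N_n)\varepsilon_n$. Apply Theorem 3.1.

(ii)→(i). Suppose that $\kappa(N_n)\varepsilon_n>c>0$ for infinitely many $n$. Let $A$ be a positive multiple of the set $A_0$ of Example 1.1, with diameter at most $c/4$. Fix $y\in A\setminus\operatorname{cl}\operatorname{Min}A$.

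For each such $n$ there are at most $N_n$ nonzero functionals $g_i\in K^*$ with
$$\Big\|\sum g_i\Big\|\le1,\qquad\sum\|g_i\|>c/\varepsilon_n.$$
Every $a\in A$ satisfies
$$\sum_i g_i(a-y)\ge-\frac c4>-\frac{\varepsilon_n}4\sum_i\|g_i\|.$$
Therefore $A$ is the union of the nonempty closed convex sets
$$A_i=\{a\in A\mid g_i(a-y)\ge-\tfrac{\varepsilon_n}4\|g_i\|\}.$$
Choose $x_i\in\mathbb B$ with $g_i(x_i)>\|g_i\|/2$, and put
$$B_n=\bigcup_i\operatorname{conv}\big(\{y\}\cup(A_i+\varepsilon_nx_i)\big).$$
Then $h(B_n,A)\le\varepsilon_n$. Each $b\ne y$ in the $i$-th piece satisfies $g_i(b-y)>0$, so $y\in\operatorname{Min}B_n$. Taking $B_n=A$ for the remaining $n$, we contradict (ii). □

Call a class of sets **admissible** if $e(\operatorname{Min}B_n,\operatorname{Min}A)\to0$ whenever $A$ has (CP), the sets $B_n$ belong to the class, and $h(B_n,A)\to0$.

**Corollary 4.1.** *Let $Y$ be a Banach space and let $K$ be based.*

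*(a) The closed bounded convex sets form an admissible class.*

*(b) For fixed $N\ge2$, the unions of at most $N$ such sets form an admissible class if and only if $K-K=Y$.*

*(c) All finite unions of such sets form an admissible class if and only if $\sup_{N<\infty}\kappa(N)<\infty$.*

*(d) The class of all nonempty sets is admissible if and only if $\operatorname{int}K\neq\emptyset$.*

**Proof.** Parts (a)–(c) follow from Theorem 4.1 and (2). Sufficiency in (d) is Corollary 3.1.

If $\operatorname{int}K=\emptyset$, take $A_0$ and $k$ from Example 1.1. The set
$$\{k\}\cup\big((A_0+\varepsilon\mathbb B)\setminus(k-K)\big)$$
is within Hausdorff distance $\varepsilon$ of $A_0$, and $k$ is one of its minimal points. □

These four conditions on the cone are different. A ray in $\mathbb R^2$ satisfies only (a). The cone $\ell^p_+$, $p<\infty$, satisfies (b) but not (c); its exact threshold is $N_n\varepsilon_n^p\to0$. The positive cone of $c_0$ has $\kappa(N)=1$ for all finite $N$, so it satisfies (c) but not (d).

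## 5. Sharpness of the entropy condition in $L^p$

From now on, $Y=L^p(\mu)$ is infinite-dimensional, $1\le p<\infty$, and $K$ is the positive cone.

Let $\Psi:(0,1]\to\{1,2,\dots\}$ be nonincreasing. Denote by $\mathcal C_\Psi$ the class of $K$-regular sets $B$ with $N(B,\eta)\le\Psi(\eta)$ for all $\eta\in(0,1]$.

**Proposition 5.1.** *Suppose that $\int_0^1\Psi^{1/p}=\infty$. Let $A$ be closed, bounded and convex, let $y\in A$, and let $\varepsilon>0$. Then some $B\in\mathcal C_\Psi$ satisfies $h(B,A)\le\varepsilon$ and $y\in\operatorname{Min}B$.*

**Proof.** We may assume that $y=0$ and $A\subset D\mathbb B$. Choose $j_0\ge0$ with $2^{-j_0}\le\varepsilon$, and put $m_{j_0}=1$. For $j>j_0$ let $m_j$ be the largest power of $2$ not exceeding $\Psi(2^{1-j})$. Then $m_j$ divides $m_{j+1}$, and divergence of the integral gives $\sum_j2^{-j}m_j^{1/p}=\infty$. Fix $\ell>j_0$ with
$$\sum_{j_0<j\le\ell}2^{-j}m_j^{1/p}>D.\tag{8}$$

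Put $m=m_\ell$ and take $\varphi_i,\varphi_i^*$, $1\le i\le m$, from Example 2.1. For $j_0\le j\le\ell$, divide $\{1,\dots,m\}$ into $m_j$ consecutive blocks of equal length. These partitions are nested. Let $I_j(i)$ be the block of level $j$ containing $i$. For a block $I$ put
$$\psi_I=|I|^{-1}\sum_{k\in I}\varphi_k^*,\qquad w_I=|I|^{-1/p}\sum_{k\in I}\varphi_k ,$$
so that $\|w_I\|=1$. Define
$$A_{j,i}=\{a\in A\mid\psi_{I_l(i)}(a)\ge-Dm^{-1/p}\ \text{ for } j_0\le l\le j\},$$
$$v_{j,i}=\sum_{j_0<l\le j}2^{-l}w_{I_l(i)},\qquad Q_j=\bigcup_i[0,1](A_{j,i}+v_{j,i}).$$
Both $A_{j,i}$ and $v_{j,i}$ depend only on the block $I_j(i)$. Hence $Q_j$ is a union of at most $m_j$ closed bounded convex sets. Hölder's inequality gives $A_{j_0,i}=A$, so $Q_{j_0}=A$.

The functional of a block is the average of the functionals of its subblocks at the next level. Consequently,
$$A_{j,i}=\bigcup_{i'\in I_j(i)}A_{j+1,i'}.$$
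Also $\|v_{j+1,i'}-v_{j,i}\|=2^{-j-1}$ for $i'\in I_j(i)$. It follows that $h(Q_j,Q_{j+1})\le2^{-j-1}$.

Put $B=Q_\ell$. Then $h(B,Q_j)\le2^{-j}$ for $j_0\le j\le\ell$, and in particular $h(B,A)\le\varepsilon$. The set $B$ is $K$-regular by Proposition 2.1(d).

If $\eta\ge2^{-j_0}$, then $N(B,\eta)=1$. If $2^{-j}\le\eta<2^{1-j}$ with $j>j_0$, approximation by $Q_{\min(j,\ell)}$ gives
$$N(B,\eta)\le m_j\le\Psi(2^{1-j})\le\Psi(\eta).$$
Thus $B\in\mathcal C_\Psi$.

Finally, $I_\ell(i)=\{i\}$ and $|I_l(i)|=m/m_l$. For $a\in A_{\ell,i}$, inequality (8) yields
$$\varphi_i^*(a+v_{\ell,i})\ge m^{-1/p}\Big(-D+\sum_{j_0<l\le\ell}2^{-l}m_l^{1/p}\Big)>0 .$$
Hence no nonzero point of $B$ belongs to $-K$, and $0\in\operatorname{Min}B$. □

**Theorem 5.1.** *Let $A\subset L^p(\mu)$ be closed, bounded and convex, with $A\ne\operatorname{cl}\operatorname{Min}A$. The following conditions are equivalent:*

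*(i) $e(\operatorname{Min}B_n,\operatorname{Min}A)\to0$ whenever $B_n\in\mathcal C_\Psi$ and $h(B_n,A)\to0$;*

*(ii) $A$ has (CP) and $\int_0^1\Psi(\eta)^{1/p}\,d\eta<\infty$.*

**Proof.** (ii)→(i). Apply Theorem 3.1 with $\kappa(N)=N^{1/p}$.

(i)→(ii). The integral is finite by Proposition 5.1, applied to a point $y\in A\setminus\operatorname{cl}\operatorname{Min}A$.

Norm bounded decreasing nets converge in $L^p$. By Zorn's lemma, therefore, $A+K=\operatorname{Min}A+K$. If (CP) fails, there are $s>0$, $a_n\in A$ and $z_n\notin A+K$ with
$$\operatorname{dist}(a_n,\operatorname{Min}A)\ge s,\qquad\|z_n-a_n\|\to0.$$
The sets $B_n=\operatorname{conv}(A\cup\{z_n\})$ belong to $\mathcal C_\Psi$ and converge to $A$. An inequality $\lambda a+(1-\lambda)z_n\le z_n$ with $a\in A$ and $\lambda>0$ would give $z_n\in A+K$. So $z_n\in\operatorname{Min}B_n$, contrary to (i). □

By Theorem 3.1, Proposition 5.1 and Example 1.2, the class $\mathcal C_\Psi$ is admissible exactly when $\int_0^1\Psi^{1/p}<\infty$. We do not claim that the entropy integral is sharp for every cone.

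## 6. Parametric vector optimization problems in $L^p$

Let $(T,\varrho)$ be a nonempty compact metric space. Consider the problems
$$K\text{-}\min\ f(u,t,x)\qquad\text{subject to }t\in T,\ x\in\Omega(u),\tag{$P_u$}$$
where $f$ takes values in $Y=L^p(\mu)$ and $\Omega(u)$ is a nonempty convex subset of a vector space. Here $\Gamma(u)=f(u,T,\Omega(u))$. We assume that

- **(P1)** $f(u,t,\cdot)$ is $K$-convex on $\Omega(u)$, and $f(u,t,\Omega(u))$ is $K$-regular, for all $u$ and $t$;
- **(P2)** $f(u,\cdot,x)$ is $L$-Lipschitz, with $L$ independent of $u$ and $x\in\Omega(u)$.

For this class, the deciding quantity is the $p$-dimensional Hausdorff measure $\mathcal H^p(T)$.

**Theorem 6.1.** *The following conditions are equivalent:*

*(i) $\mathcal H^p(T)=0$;*

*(ii) for every family $(P_u)$ satisfying (P1), (P2) and (H1)–(H3), the performance multifunction $M$ is upper Hausdorff continuous at $u_0$.*

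*If (i) fails, there is a counterexample in which $f$ is independent of $u$ and linear in $x$, $\Gamma(u_0)=\mathbb B$, and $h(\Gamma(u),\mathbb B)\to0$.*

**Proof.** Write $V(t,r)$ for the open ball in $T$. Let $c(T)$ be the infimum of $\sum r_i^p$ over all finite covers of $T$ by balls $V(t_i,r_i)$. Since $T$ is compact, (i) is equivalent to $c(T)=0$.

(i)→(ii). It suffices to verify $(*)$ from the proof of Theorem 3.1. Given $r>0$, choose a cover by $N$ balls and a number $\gamma>0$ such that
$$L\Big(\sum r_i^p\Big)^{1/p}<\frac r2,\qquad\gamma N^{1/p}<\frac r2 .$$
Put $\tau_i=Lr_i+\gamma$. By (3), $\sigma(\tau)<r$.

Let $\varepsilon(u)<\gamma$ and $y\in M(u)$. The sets $C_t=f(u,t,\Omega(u))+K$ are convex, and $h(C_t,C_{t'})\le L\varrho(t,t')$. By (P1) and (1), $y\notin\operatorname{int}\operatorname{cl}C_t$ for every $t$.

Lemma 2.1 gives $z\in y+r\mathbb B$ with $\operatorname{dist}(z,C_{t_i})\ge\tau_i$ for all $i$. Hence $\operatorname{dist}(z,C_t)\ge\gamma$ for every $t\in T$. Thus $\operatorname{dist}(z,\Gamma(u)+K)>\varepsilon(u)$, and so $z\notin M(u_0)+K$. This proves $(*)$.

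(ii)→(i). Suppose that $c(T)>0$, and choose $\Lambda>0$ with $(3/\Lambda)^p<c(T)$. The argument space will be $C(T;Y)$, and the objective will be the evaluation $f(t,x)=x(t)$.

Fix $\beta>0$. Choose a finite set $S\subset T$ such that the balls $V(s,\beta)$, $s\in S$, cover $T$. Choose disjoint sets $E_s$ of finite positive measure. Let $w$ be the positive multiple of $\sum_s1_{E_s}$ with norm $\beta$.

Let $\mathcal X$ be the set of all $7\Lambda$-Lipschitz maps $\xi:T\to\mathbb B$ such that
$$\xi(t)=0\ \text{ a.e. on }E_s\quad\text{whenever }\varrho(t,s)<\beta .$$
Regarding $w$ as a constant map, put
$$\Omega_\beta=[0,1](\mathcal X+w),\qquad B_\beta=f(T,\Omega_\beta).$$
The set $\Omega_\beta$ is closed, bounded and convex. So (P1) holds by Proposition 2.1(c), and (P2) holds with $L=7\Lambda$.

Every nonzero element of $B_\beta$ is strictly positive on some $E_s$. Therefore $0\in\operatorname{Min}B_\beta$. Also $B_\beta\subset(1+\beta)\mathbb B$. It remains to approximate an arbitrary $z\in\mathbb B$ by a point of $B_\beta$.

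Let $\nu$ be the measure on $T$ that gives each $s\in S$ the mass $\int_{E_s}|z|^p\,d\mu$. Its total mass is at most $1$. We claim that some $t_0\in T$ satisfies
$$\nu(V(t_0,r))\le(\Lambda r)^p\qquad\text{for all }r>0.\tag{9}$$
Otherwise finitely many balls violating this inequality cover $T$. By the Vitali covering lemma, there is a disjoint subfamily $V(t_i,r_i)$ such that the balls $V(t_i,3r_i)$ cover $T$. Then
$$c(T)\le\sum(3r_i)^p\le(3/\Lambda)^p\sum\nu(V(t_i,r_i))<c(T),$$
a contradiction.

For $r>0$ define
$$Z(r)=z\sum_{\varrho(s,t_0)<r}1_{E_s},\qquad\Phi(r)=\frac1r\int_r^{2r}Z(\lambda)\,d\lambda .$$
By (9), $\|Z(r)\|\le\Lambda r$ and $\|\Phi(r)\|\le2\Lambda r$. The map $\Phi$ is continuous, and apart from finitely many points,
$$\Phi'(r)=r^{-1}\big(2Z(2r)-Z(r)-\Phi(r)\big).$$
Hence $\Phi$ is $7\Lambda$-Lipschitz. Moreover, $\Phi(r)$ is the product of $z$ and a function with values in $[0,1]$. This function equals $1$ on $E_s$ whenever $\varrho(s,t_0)<r$.

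Put
$$\xi(t)=z-\Phi\big(\varrho(t,t_0)+\beta\big).$$
Then $\xi$ is $7\Lambda$-Lipschitz and $|\xi(t)|\le|z|$. If $\varrho(t,s)<\beta$, then $\varrho(s,t_0)<\varrho(t,t_0)+\beta$, so $\xi(t)$ vanishes on $E_s$. Thus $\xi\in\mathcal X$. The point $\xi(t_0)+w\in B_\beta$ lies within $(2\Lambda+1)\beta$ of $z$. We have shown that
$$h(B_\beta,\mathbb B)\le(2\Lambda+1)\beta .$$

Take $U=\{0\}\cup\{1/n\mid n\ge1\}$ and $u_0=0$. Put $\Omega(1/n)=\Omega_{1/n}$, and let $\Omega(0)$ consist of the constant maps into $\mathbb B$. Conditions (P1), (P2), (H1) and (H2) hold, and (H3) holds by Example 1.2. However, $0\in M(1/n)$ for all $n$, while $\operatorname{dist}(0,M(0))=1$. □

**Corollary 6.1.** *Let $T=[0,1]^d$ with $d\ge1$. Conditions (P1), (P2) and (H1)–(H3) imply upper Hausdorff continuity of $M$ for all families $(P_u)$ if and only if $d<p$.*

**Proof.** We have $\mathcal H^p([0,1]^d)=0$ exactly when $d<p$. □

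For example, within this class of problems with values in $L^2$, one real nonconvex variable is always allowed, whereas two can destroy stability.
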